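# The Exact Price of Incrementality for k-Level Bipartite Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the incremental matching problem of Hartline and Sharp, edges appear over $k$ levels and a chosen edge is never released. We ask what fraction of the single-level optima can be guaranteed at all levels at once. For unweighted bipartite matching the answer is exactly
$$\rho_k=\frac{\lfloor k/2\rfloor+1}{2\lfloor k/2\rfloor+1}.$$
This holds for the max sum objective and for the max ratio objective with random solutions, and both statements extend to matroid intersection. A single incremental matching attains the same ratio in the limit of large optima. In particular, three levels cost no more than two. General graphs behave differently: for random solutions the three-level ratio is exactly $12/19$, although the $k$-level ratio is still $\frac12+\frac{1+o(1)}{2k}$. Finally, a randomized algorithm that does not know $k$ achieves expected ratio $\frac12+\frac1{8\ell}$ at each level $\ell$, and the constant $\frac18$ is optimal.

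**Keywords:** incremental problems, matching, matroid intersection, worst-case analysis, online problems

## 1 Introduction

Hartline and Sharp [1] introduced a model of maximization in which constraints relax over $k$ levels and each solution must contain its predecessor. They studied how hard it is to compute the best incremental solution. It is equally natural to ask how good that solution is. Even a planner with full knowledge of the future and unlimited running time loses something by never revoking a choice. Exactly how much does each additional level cost?

Consider assigning workers to jobs, where new qualifications are certified on $k$ known dates and assignments are permanent. Let $\nu_\ell$ be the size of a maximum matching on the $\ell$-th date. Keeping the matching maximal guarantees $\nu_\ell/2$ on every date. A three-edge path whose middle edge appears first shows that a single solution cannot always do better. Given many copies of this path, however, we can take the middle edge in two thirds of them and obtain $\frac23\nu_\ell$ on both dates. We determine the corresponding fraction for every $k$.

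**Our Results.** All our results concern unweighted problems. For bipartite matching and matroid intersection, the worst-case fraction is
$$\rho_k=\frac12+\frac1{4\lfloor k/2\rfloor+2},\qquad\text{that is,}\qquad 1,\ \tfrac23,\ \tfrac23,\ \tfrac35,\ \tfrac35,\ \tfrac47,\ \tfrac47,\ \dots$$
Thus every odd level after the first is free. The main idea is to let the two sides of the graph follow complementary schedules. We then show that the third level is not free in general graphs, find the leading term for general graphs, and find the optimal constant when $k$ is unknown. Table 1 summarizes the bounds for known $k$.

Section 2 fixes notation. Section 3 contains the main construction and treats max sum. Section 4 treats max ratio.

**Related Work and Extensions.** The closest results come from online matching with edge arrivals, since an online guarantee holds after every prefix of the input. Lee and Singla [2] obtain the optimal ratio $2/3$ for two bipartite batches, and $\frac12+2^{-O(k)}$ for $k$ batches. Gamlath et al. [3] prove an upper bound of $\frac12+\frac1{2k+2}$ for even $k$, and point out that it holds even when the arrival sequence is known. Our bipartite upper bound is theirs. Our contribution is to show that their instance is exactly the worst one for the incremental problem.

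Wajc [4] gives an online fractional algorithm with ratio $\frac12+\frac1{2N}$ on $N$ vertices, against the upper bound $\frac12+\frac1{N+2}$ from [3]. We attain the latter in the bipartite incremental model. Bosek et al. [5] find the optimal ratio $4/7$ for forests with unboundedly many levels. Feng and Niazadeh [6] find the optimal fractional ratio for $k$ batches of one-sided vertex arrivals. The phrase "price of incrementality" is used by Kozma [7] for clustering.

Our constructions never inspect future edges, apart from the rounding in Theorems 1 and 3. They do select edges from earlier levels, as the incremental model and the late accept model [8] permit. They therefore give no new bounds when an edge must be accepted on arrival. The exact ratio for general graphs with $k\ge4$ also remains open.

**Table 1.** Worst-case fraction of the single-level optima. Every entry is tight.

| Problem | Max Sum | Max Ratio (random solutions) |
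|---|---|---|
| Bipartite matching, every $k$ | $\rho_k$ | $\rho_k$ |
| Matroid intersection, every $k$ | $\rho_k$ | $\rho_k$ |
| General matching, $k=3$ | $2/3$ | $12/19$ |
| General matching, $k\to\infty$ | $\frac12+\frac{1+o(1)}{2k}$ | $\frac12+\frac{1+o(1)}{2k}$ |

## 2 Preliminaries

**Incremental Problems.** An instance consists of finite sets $E_1\subseteq\dots\subseteq E_k$ and a family of *feasible* subsets of $E_k$, closed under taking subsets. Let $O_\ell$ be a largest feasible subset of $E_\ell$. Put $\nu_\ell=|O_\ell|$, $\nu_0=0$ and $d_\ell=\nu_\ell-\nu_{\ell-1}$. We assume $\nu_1\ge1$.

A *solution* $\mathbf S$ is a chain $S_1\subseteq\dots\subseteq S_k$ of feasible sets with $S_\ell\subseteq E_\ell$. Each feasible set $S$ *induces* the solution $S_\ell=S\cap E_\ell$, which dominates every other solution ending in $S$.

**Objectives.** The two objectives of [1] are
$$\mathcal V(\mathbf S)=\sum_\ell|S_\ell|\qquad\text{and}\qquad\mathcal R(\mathbf S)=\min_\ell\frac{|S_\ell|}{\nu_\ell}.$$
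We compare $\mathcal V$ with $\sum_\ell\nu_\ell$. The *ratio* of a random solution is $\min_\ell\mathbb E|S_\ell|/\nu_\ell$. By the minimax theorem, a random solution of ratio at least $r$ exists if and only if, for every $\lambda\in\mathbb R^k_{\ge0}$, some solution satisfies $\sum\lambda_\ell|S_\ell|\ge r\sum\lambda_\ell\nu_\ell$.

### 2.1 Matching

Here $E_k$ is the edge set of a graph, and the feasible sets are its matchings. A matching of size $m$ meets at most $2m$ edges of $O_\ell$. This gives the *extension property*: a feasible set $S\subseteq E_\ell$ of size $m\le\nu_\ell/2$ can be extended by $\nu_\ell-2m$ elements of $O_\ell$.

### 2.2 Matroid Intersection

Here the feasible sets are the common independent sets of two matroids $\mathcal A$ and $\mathcal B$ on $E_k$. Bipartite matching is the case in which $\mathcal A$ requires distinct left endpoints and $\mathcal B$ requires distinct right endpoints.

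We use Edmonds' theorem [9]: a vector that lies in the independent set polytopes of both matroids is a convex combination of incidence vectors of common independent sets.

**Lemma 1.** *Let $A$ be independent in $\mathcal A$, let $B$ be independent in $\mathcal B$, and suppose $d=\nu_\ell-|A|-|B|\ge0$. There is a set $D\subseteq O_\ell\setminus(A\cup B)$ of size $d$ such that $A\cup D$ is independent in $\mathcal A$ and $B\cup D$ is independent in $\mathcal B$.*

*Proof.* By the augmentation axiom, $A$ can be extended in $\mathcal A$ by a set $X\subseteq O_\ell\setminus A$ of size $\nu_\ell-|A|$. Likewise $B$ can be extended in $\mathcal B$ by a set $Y\subseteq O_\ell\setminus B$ of size $\nu_\ell-|B|$. Then $|X\cap Y|\ge|X|+|Y|-\nu_\ell=d$, and we choose $D\subseteq X\cap Y$. □

Taking $A=B$ shows that matroid intersection also has the extension property.

## 3 The Maximum Sum Objective Function

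The proof of Theorem 3 in [1] shows that every packing problem has a solution worth a $1/\mathcal H_k$ fraction of the sum of its single-level optima, where $\mathcal H_k$ is the $k$-th harmonic number. For weighted matching this is tight, as shown by a star whose level $\ell$ edge has weight $1/(k-\ell+1)$. We now find the exact fraction for unit weights.

**Theorem 1.** *Every $k$-level instance of matroid intersection, and hence of bipartite matching, has a random solution of ratio at least $\rho_k$. In particular, some solution satisfies $\mathcal V(\mathbf S)\ge\rho_k\sum_\ell\nu_\ell$.*

If $k$ is even we repeat the last level, which leaves $\rho_k$ unchanged. So assume $k=2n-1$ and $\rho_k=n/k$.

A *schedule* is an $n$-element subset $T$ of $[k]=\{1,\dots,k\}$. For $\ell\in T$, the *partner of $T$ at level $\ell$* is
$$T^\ell=([k]\setminus T)\cup\{\ell\}.$$
It has $k-n+1=n$ elements, so it is again a schedule. The map $T\mapsto T^\ell$ is an involution on the schedules containing $\ell$.

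**Schedule Algorithm.** For every schedule $T$, keep two sets $A_T$ and $B_T$, both initially empty. At level $\ell$, do the following for each schedule $T$ containing $\ell$. Apply Lemma 1 to $A_T$ and $B_{T^\ell}$, and add the resulting set $D$ to both of them.

**Lemma 2.** *The algorithm is well defined. After level $\ell$, each $A_T$ is independent in $\mathcal A$, each $B_T$ is independent in $\mathcal B$, all these sets lie in $E_\ell$, and*
$$|A_T|=|B_T|=\sum_{j\in T,\ j\le\ell}d_j.$$

*Proof.* We use induction on $\ell$. Let $\ell\in T$. Every $j<\ell$ lies in exactly one of $T$ and $T^\ell$. Hence, just before level $\ell$,
$$|A_T|+|B_{T^\ell}|=d_1+\dots+d_{\ell-1}=\nu_{\ell-1}.$$
Lemma 1 therefore applies. It returns $d_\ell$ elements of $O_\ell$ that are new to both sets and preserve their independence.

Because partnership is an involution, each of $A_T$ and $B_T$ is changed exactly once at level $\ell$ if $\ell\in T$. Neither is changed otherwise. □

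*Proof of Theorem 1.* Let $x^\ell$ be the average, over all schedules, of the incidence vector of $A_T$ after level $\ell$. Each set $D$ is added to one $A$-set and one $B$-set, and is disjoint from both. So $x^\ell$ is also the average of the incidence vectors of the sets $B_T$, and it lies in both matroid polytopes.

A uniformly random schedule contains a given level with probability $n/k$. By Lemma 2,
$$\sum_{e\in E_\ell}x^\ell_e=\frac nk\sum_{j\le\ell}d_j=\rho_k\nu_\ell.$$
Edmonds' theorem gives a random feasible set $S$ with $\Pr[e\in S]=x^k_e$. Since $x^k\ge x^\ell$ coordinatewise, we have $\mathbb E|S\cap E_\ell|\ge\rho_k\nu_\ell$ for every $\ell$. Summing over $\ell$ proves the second claim. □

We turn to the upper bound. Given integers $1\le\nu_1\le\dots\le\nu_k$, the *staircase instance* is the bipartite instance
$$E_\ell=\{u_av_b:\ a,b\ge1,\ a+b\le\nu_\ell+1\}.$$
Its level $\ell$ optimum is indeed $\nu_\ell$, attained by the edges with $a+b=\nu_\ell+1$. The case $\nu_\ell=\ell$ is the graph of [3]. We will need other values in Section 4.

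**Lemma 3.** *If a solution of a staircase instance has sizes $m_1,\dots,m_k$, then*
$$\sum_{\ell<k}d_{\ell+1}m_\ell\le m_k(\nu_k-m_k).$$

*Proof.* Sum $a+b-1$ over the edges $u_av_b$ of the final matching. The indices on each side are distinct, so the sum is at least $m_k^2$. An edge added at level $\ell$ contributes at most $\nu_\ell$. With $m_0=0$, this gives
$$m_k^2\le\sum_\ell\nu_\ell(m_\ell-m_{\ell-1})=\nu_km_k-\sum_{\ell<k}d_{\ell+1}m_\ell.\qquad\square$$

**Theorem 2** (essentially [3]). *In the staircase instance with $\nu_\ell=\ell$, and in any disjoint union of copies of it, every solution satisfies $\mathcal V(\mathbf S)\le\rho_k\sum_\ell\nu_\ell$. Hence no random solution has ratio above $\rho_k$.*

*Proof.* In each copy, Lemma 3 gives
$$\sum_{\ell\le k}m_\ell\le m_k(k+1-m_k)\le\left\lfloor\frac{(k+1)^2}4\right\rfloor=\rho_k\cdot\frac{k(k+1)}2.\qquad\square$$

Levels with $d_\ell=0$ may be discarded in Theorem 1. A graph on $N$ vertices has at most $\lfloor N/2\rfloor$ other levels. So for bipartite graphs on $N$ vertices with any number of levels, the worst-case ratio of random solutions is exactly $\rho_{\lfloor N/2\rfloor}$, which is at least $\frac12+\frac1{N+2}$.

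## 4 The Maximum Ratio Objective Function

Theorems 1 and 2 determine the ratio of random solutions in bipartite graphs. We first show that randomness is unnecessary when the optima are large.

**Theorem 3.** *If a $k$-level matching instance has a random solution of ratio $r$, then it has a solution with $\mathcal R\ge r-8k^2/\nu_1$. In particular, for fixed $k$, the worst-case optimal max ratio of bipartite instances tends to $\rho_k$ as $\nu_1\to\infty$.*

The proof follows the patching method of Grandoni et al. [10]. It uses a theorem of Stromquist and Woodall [11]: given $q$ finite nonatomic measures on an interval and $\theta\in[0,1]$, some union of at most $q$ subintervals holds exactly a $\theta$ fraction of each measure.

*Proof.* By Carathéodory's theorem, we may assume that the random solution is induced by a distribution on at most $k+1$ matchings. Take two of them, $A$ and $B$, with probabilities in proportion $\theta:1-\theta$.

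Lay out the edges of $A\triangle B$ as consecutive unit intervals, traversing one path or cycle at a time. For each $\ell$, consider length restricted to $A\cap E_\ell$ and length restricted to $B\cap E_\ell$. Let $K$ be a union of at most $2k$ intervals holding a $\theta$ fraction of each of these measures.

Select $A\cap B$, the edges of $A$ inside $K$, and the edges of $B$ outside $K$. Omit any edge that is cut by a boundary point of $K$. Two selected edges can share a vertex in only two ways:

- they meet at a boundary point of $K$;
- they are the first and last edges of a cycle whose layout has a boundary point in its interior.

Delete one edge from each such pair. Each of the at most $4k$ boundary points accounts for at most two omitted or deleted edges. The resulting matching $C$ therefore satisfies
$$|C\cap E_\ell|\ge\theta|A\cap E_\ell|+(1-\theta)|B\cap E_\ell|-8k\qquad\text{for all }\ell.$$
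Replace $A$ and $B$ by $C$. After at most $k$ replacements one matching remains, and each level has lost at most $8k^2$. The last claim follows from Theorems 1 and 2. □

The two-sided construction of Section 3 does not survive odd cycles, and neither does its conclusion.

**Theorem 4.** *Every three-level matching instance in a general graph has a random solution of ratio at least $12/19$. This is best possible.*

*Proof.* For the upper bound, take two triangles $a_ib_ic_i$ ($i=1,2$), pendant edges $a_ia_i'$, and a bridge $b_1b_2$. The edges appear as follows.

- Level 1: the edges $a_ib_i$.
- Level 2: the edges $a_ic_i$ and the bridge.
- Level 3: the edges $a_ia_i'$ and $b_ic_i$.

The optima are $2,3,4$, so $2\nu_1+\nu_2+3\nu_3=19$. Give the three groups of edges weights $6,4,3$. Then $2|S_1|+|S_2|+3|S_3|$ is at most the weight of $S_3$. A matching that avoids the bridge has weight at most $6$ on each side. One that uses the bridge has at most one further edge on each side, of weight at most $4$. In both cases the total is at most $12$.

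For the lower bound, fix a nonzero $\lambda\in\mathbb R^3_{\ge0}$. Give an edge that first appears at level $\ell$ the weight $W_\ell=\lambda_\ell+\dots+\lambda_3$. As in Theorem 1 of [1], the weight of a matching is the $\lambda$-weighted sum of its induced solution. Let $\Omega$ be the maximum weight of a matching, and put
$$U=\sum_\ell\lambda_\ell\nu_\ell=(W_1-W_2)\nu_1+(W_2-W_3)\nu_2+W_3\nu_3.$$
We must show that $U\le\frac{19}{12}\Omega$. The matchings $O_\ell$ and the extension property give
$$\Omega\ge W_\ell\nu_\ell\quad(\ell=1,2,3),\tag{1}$$
$$\Omega\ge W_1\nu_1+W_3(\nu_3-2\nu_1).\tag{2}$$

*Case 1: $2W_3\le W_2$.* We claim that
$$\Omega\ge W_1\nu_1+W_3(\nu_3-2\nu_1)+(W_2-2W_3)(\nu_2-2\nu_1).\tag{3}$$
If $\nu_2\le2\nu_1$, this follows from (2). Otherwise, extend $O_1$ by $\nu_2-2\nu_1$ edges of $O_2$, and then by $\max\{0,\nu_3-2(\nu_2-\nu_1)\}$ edges of $O_3$. The weight of this matching proves (3). Adding (2), (3) and $\Omega\ge W_2\nu_2$ yields $3\Omega\ge2U$.

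*Case 2: $2W_3>W_2$.* By (1) and (2), $W_3\nu_3\le\Omega-\max\{0,W_1-2W_3\}\,\nu_1$. Hence $U-\Omega\le f(W_3)$, where
$$f(t)=(W_1-W_2)\nu_1+(W_2-t)\nu_2-\max\{0,W_1-2t\}\,\nu_1.$$
It suffices to show $f\le\frac7{12}\Omega$ on $[W_2/2,W_2]$. At the endpoints,
$$f(W_2/2)=\tfrac12W_2\nu_2\le\tfrac12\Omega,\qquad f(W_2)=\min\{W_1-W_2,W_2\}\,\nu_1\le\tfrac12\Omega.$$
The function is piecewise linear, and its only breakpoint $W_1/2$ lies in the interval only if $W_1\le2W_2$. In that case, scale so that $W_1=1$ and $W_2=p\in[\frac12,1]$. It remains to prove
$$(1-p)\nu_1+(p-\tfrac12)\nu_2\le\tfrac7{12}\Omega.\tag{4}$$

By (1), the left side is at most
$$\Bigl(2-p-\frac1{2p}\Bigr)\Omega=\Bigl(\frac7{12}-\frac{(3p-2)(4p-3)}{12p}\Bigr)\Omega.$$
This proves (4) unless $\frac23<p<\frac34$.

For such $p$, consider a component of $O_1\cup O_2$ with $r$ edges of $O_1$ and $s$ edges of $O_2$. These are integers with $s\le r+1$, so either $s\le\frac43r$ or $r\le\frac23s$. In these two cases respectively,
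$$(1-p)r+(p-\tfrac12)s\le\tfrac{1+p}3\,r\le\tfrac7{12}\,r$$
and
$$(1-p)r+(p-\tfrac12)s\le\tfrac{1+2p}6\,s\le\tfrac7{12}\,ps.$$
Choosing the heavier of the two matchings in each component gives $\Omega\ge\sum\max\{r,ps\}$. Summing over components proves (4). □

Case 1 includes $W_3=0$ and $W=(3,2,1)$. Together with Theorem 2, it shows that general graphs have worst-case fraction $2/3$ for two levels, and also for the three-level max sum objective.

For many levels, odd cycles do not affect the leading term. To show this we use a second algorithm, which needs only the extension property.

**Reflection Algorithm.** We maintain a random feasible set, initially empty, together with the distribution of its size $m$. At a level with optimum $\nu$, put $Z=m-\nu/2$. If $Z<0$, the extension property lets us *reflect* the set, enlarging it to size $\nu-m$. This replaces $Z$ by $-Z$.

A *step* with target $\mu$ reflects the smallest sizes first, until the expected size is $\mu$. That is, it reflects all sizes below some threshold, reflects the threshold size with a suitable probability, and leaves larger sizes alone. The step is possible whenever
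$$\mathbb Em\le\mu\le\nu/2+\mathbb E|Z|.\tag{5}$$
The distribution of $m$ depends only on the optima and targets seen so far.

A step does not change $P=\mathbb EZ^2$. Suppose one step ends with expected size $(\frac12+\varepsilon)\nu$, and the next is taken at optimum $\nu+d$. Expanding the square shows that the next value of $P$ is
$$P'=P-\varepsilon\nu d+d^2/4.\tag{6}$$

**Theorem 5.** *Every $k$-level instance with the extension property has a random solution of ratio at least $\frac12+\frac1{2k+16\sqrt k}$. Hence the worst-case ratio of random solutions for general matching is $\frac12+\frac{1+o(1)}{2k}$.*

*Proof.* Let $\varepsilon=1/(2k+16\sqrt k)$, and take a step with target $(\frac12+\varepsilon)\nu_\ell$ at every level. Assume that the steps before $\ell$ were possible. Let $Z_\ell$ be the value of $Z$ just before step $\ell$, and put $Q=\sum_{j\le\ell}d_j^2$. By (6),
$$\mathbb EZ_\ell^2=\frac Q4-\varepsilon\sum_{j<\ell}\nu_jd_{j+1}.$$
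The sum lies between $0$ and $\nu_\ell^2/2$, and $\nu_\ell^2\le kQ$ by Cauchy–Schwarz. Therefore
$$(1-2\varepsilon k)\,Q/4\le\mathbb EZ_\ell^2\le Q/4.\tag{7}$$

We claim that $|Z_\ell|\le4\sqrt Q$ with probability one. The upper bound follows by induction, since $Z_1<0$ and $Z_\ell\le|Z_{\ell-1}|$.

For the lower bound, let $a$ be the least size that has positive probability before step $\ell$. Suppose $h=\nu_\ell/2-a>0$. Call a step $j<\ell$ *late* if $\nu_j>\nu_\ell-h/2=2a+3h/2$.

A reflection at a late step produces a size greater than $a$. So an outcome of size $a$ before step $\ell$ had that size, and was passed over, at every late step. By the smallest-first rule, late steps reflect only sizes at most $a$. In particular, they reflect each outcome at most once.

A late reflection from size $a-t$, where $t\ge0$, gains at most $2h+2t$ elements and leads to $Z_\ell\ge h/2+t$. In every outcome, $Z_\ell^2$ is therefore at least $h/8$ times the total gain in late steps. The targets show that the expected total gain in late steps is at least $\frac12(h/2-d_\ell)$. By (7),
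$$\frac Q4\ge\frac h{16}\Bigl(\frac h2-d_\ell\Bigr).$$
Since $d_\ell\le\sqrt Q$, this gives $h(h-2\sqrt Q)\le8Q$. Hence $h\le4\sqrt Q$, proving the claim.

Finally, the claim and (7) give
$$\mathbb E|Z_\ell|\ge\frac{\mathbb EZ_\ell^2}{4\sqrt Q}\ge\frac{(1-2\varepsilon k)\sqrt Q}{16}=\varepsilon\sqrt{kQ}\ge\varepsilon\nu_\ell.$$
The targets never decrease, so (5) holds and step $\ell$ is possible. Theorem 2 supplies the matching asymptotic upper bound. □

So far our algorithms have been told $k$, and their advantage over $\frac12$ is about $\frac1{2k}$. Our last result shows that serving all values of $k$ at once divides this constant by exactly four.

**Theorem 6.** *For instances with the extension property, there is a randomized algorithm that knows neither $k$ nor the future levels and achieves*
$$\mathbb E|S_\ell|\ge\Bigl(\frac12+\frac1{8\ell}\Bigr)\nu_\ell\qquad\text{for every }\ell.$$
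*For each $c>\frac18$, there is a bipartite instance in which no random solution satisfies $\mathbb E|S_\ell|\ge(\frac12+\frac c\ell)\nu_\ell$ for every $\ell$.*

The proof is a form of Hardy's inequality, and the hard instance uses its usual near-extremal sequence [12].

*Proof.* Suppose $t-1$ steps have been taken when level $\ell$ arrives, so that $t\le\ell$. If the expected size is already at least $(\frac12+\frac1{8t})\nu_\ell$, do nothing. Otherwise take the $t$-th step, with this target. The guarantee follows once we show that every step is possible.

We prove by induction that at the $t$-th step, with current optimum $\nu$,
$$P\ge\frac{\nu^2}{16t-8}.\tag{8}$$
This suffices. Since $|Z|\le\nu/2$, it gives $\mathbb E|Z|\ge2P/\nu\ge\nu/(8t)$, and so (5) holds.

At the first step, $P=\nu^2/4$. Suppose (8) holds at step $t$, and that the next step is taken at optimum $\nu+d$. By (6), it is enough to check that
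$$\frac{\nu^2}{16t-8}-\frac{\nu d}{8t}+\frac{d^2}4-\frac{(\nu+d)^2}{16t+8}\ge0.$$
Multiplied by $8(2t+1)$, the left side becomes the quadratic form
$$\frac2{2t-1}\,\nu^2-\frac{4t+1}t\,\nu d+(4t+1)\,d^2.$$
Its discriminant is negative because $(4t+1)(2t-1)<8t^2$. This proves (8).

For the second statement, suppose a staircase instance has a random solution meeting the bound with constant $c$. Lemma 3 gives $\sum_{\ell<k}d_{\ell+1}\mathbb E|S_\ell|\le\nu_k^2/4$. We also have
$$\sum_{\ell<k}d_{\ell+1}\nu_\ell=\frac12\Bigl(\nu_k^2-\sum_{\ell\le k}d_\ell^2\Bigr).$$
Together these imply
$$c\sum_{\ell<k}\frac{d_{\ell+1}\nu_\ell}\ell\le\frac14\sum_{\ell\le k}d_\ell^2.$$
Take $\nu_\ell=\lceil L\sqrt\ell\,\rceil$, divide by $L^2$, and let $L\to\infty$. We obtain
$$c\sum_{\ell<k}\frac{\sqrt{\ell+1}-\sqrt\ell}{\sqrt\ell}\le\frac14\sum_{\ell\le k}\bigl(\sqrt\ell-\sqrt{\ell-1}\bigr)^2.$$
The left side is $\frac c2\ln k+O(1)$, and the right side is $\frac1{16}\ln k+O(1)$. If $c>\frac18$, the inequality fails for large $k$. For that $k$, a sufficiently large $L$ gives the required instance. □

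## References

1. Hartline, J., Sharp, A.: An incremental model for combinatorial maximization problems. In: Experimental Algorithms (WEA), Springer (2006)
2. Lee, E., Singla, S.: Maximum matching in the online batch-arrival model. ACM Transactions on Algorithms **16**(4) (2020)
3. Gamlath, B., Kapralov, M., Maggiori, A., Svensson, O., Wajc, D.: Online matching with general arrivals. In: FOCS (2019). arXiv:1904.08255
4. Wajc, D.: Asymptotically tight fractional online matching under edge arrivals. arXiv:2608.23350 (2026)
5. Bosek, B., Gutowski, G., Putra, P., Zych-Pawlewicz, A.: Tight competitive bounds for online matching on forests. arXiv:2611.12210 (2026)
6. Feng, Y., Niazadeh, R.: Batching and optimal multi-stage bipartite allocations. In: ITCS (2021). arXiv:2211.16581
7. Kozma, L.: The price of incrementality in k-center clustering. arXiv:2606.08713 (2026)
8. Boyar, J., Favrholdt, L.M., Kotrbčík, M., Larsen, K.S.: Relaxing the irrevocability requirement for online graph algorithms. arXiv:1704.08835 (2017)
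9. Edmonds, J.: Submodular functions, matroids, and certain polyhedra. In: Combinatorial Structures and Their Applications, Gordon and Breach (1970) 69–87
10. Grandoni, F., Ravi, R., Singh, M., Zenklusen, R.: New approaches to multi-objective optimization. Mathematical Programming **146** (2014) 525–554
11. Stromquist, W., Woodall, D.R.: Sets on which several measures agree. Journal of Mathematical Analysis and Applications **108** (1985) 241–248
12. Hardy, G.H., Littlewood, J.E., Pólya, G.: Inequalities. Cambridge University Press (1934)
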